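# Repeatable Noise Is Cheaper than Adversarial Noise in Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the function values needed to minimize a smooth convex function of $n$ variables to accuracy $\Delta$ when each value has a bounded error. Let $\kappa=LR^2/\Delta$, where $L$ is the smoothness constant and $R$ bounds the distance to a minimizer. We show that the count depends polynomially on whether the errors are repeatable. At the critical noise level, of order $\Delta/\sqrt{n\kappa}$, $\tilde O(n\kappa^{2/3})$ values suffice if the error is an arbitrary fixed function of the point. If errors of the same size may depend on earlier queries, and $\kappa\le n$, every randomized method needs $\tilde\Omega(n\kappa)$ values. The faster method uses narrow interpolation stencils around widely shifted random centers. Its analysis rests on a dimension-free bound showing that the sampling error of these estimates does far less harm than its norm suggests.

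## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}\phi(x),$$
where $\phi$ is smooth and convex, derivatives are unavailable, and each evaluation is off by at most $\epsilon_f$. Such errors come in two kinds. A simulation with a fixed mesh and a fixed seed returns the same value whenever it is run at the same point, so its noise is *repeatable*. A simulation that warm-starts an inner solver has errors that depend on earlier runs, and the worst-case model for it is *adversarial* noise.

Berahas, Cao, Choromanski and Scheinberg [1] compared finite differences, interpolation and smoothing, treating every kind of noise through its size. They found no advantage in random directions, and left open whether some noisy setting rewards randomization.

Later work located the relevant noise level. With exact values and $\kappa\le n^2$, the optimal number of evaluations is of order $n\sqrt\kappa$ [4, 15]. Building on [12], Pasechnyuk-Vilensky et al. [16] studied queries confined to a ball. For $\kappa\le n$, they showed that no polynomial budget tolerates repeatable noise more than a logarithmic factor above $\Delta/\sqrt{n\kappa}$. Random directions reach this *critical level* [14, 16], but their guarantees lose acceleration there. Combining them with an accelerated stochastic method costs $O(n\kappa)$ evaluations (Remark 3.2), and we know of no better published bound.

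We prove that $n\kappa$ is essentially optimal for adversarial noise, and that it can be beaten by a polynomial factor for repeatable noise. Thus no analysis that uses only the size of the errors can give the true complexity under repeatable noise.

The idea is as follows. A wide sampling radius keeps the noise from biasing a gradient estimate. It also creates truncation error, which ordinary smoothing spreads over all directions. With repeatable noise, a wide random shift of the *center* removes the bias, while a narrow stencil measures the gradient at the shifted point. The remaining error is a fluctuation of true gradients. It lies mostly in directions where the objective is curved, so it barely changes the value attained by a minimizer. An adversary who has seen the center can defeat the shift.

Several ingredients are borrowed. Differences around a random center were used for nonsmooth problems in [5, 11], and random orthonormal stencils appear in [1, 14]. Our inner loop is streaming SVRG [8, 9]. Our outer loop is an accelerated proximal scheme with inexact information [3, 10, 13]. The main new step is Theorem 2.3, which combines the inequality of Bobkov and Götze [2] with the martingale coupling of [6]. The lower bound hides a flat subspace, as Rajaraman and Han [17] do for convex bandits, and uses a vector version of an argument of Vybíral [20].

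**Organization.** The rest of this section gives the assumptions and main results. Section 2 constructs and analyzes the gradient approximations. Section 3 proves the two complexity bounds, and Section 4 states what remains open. Two calculations are in the appendix.

### 1.1 Assumptions

**Assumption 1.1 (Smooth convex objective).** The function $\phi:\mathbb R^n\to\mathbb R$, $n\ge2$, is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$ with $\|x^*\|\le R$.

**Assumption 1.2 (Repeatable noise).** A query at $x$ returns $f(x)=\phi(x)+\epsilon(x)$, where $\epsilon$ is a fixed Borel function with $|\epsilon|\le\epsilon_f$.

**Assumption 1.3 (Adversarial noise).** The $t$-th query $x_t$ returns $\phi(x_t)+\epsilon_t$ with $|\epsilon_t|\le\epsilon_f$. The error may depend on $\phi$, on $x_1,\dots,x_t$, and on the oracle's own random choices.

A method may be randomized, may query anywhere, and knows $n,L,R,\Delta,\epsilon_f$. It *succeeds* under a noise assumption if its output satisfies $\mathbb E\phi(\hat x)-\phi(x^*)\le\Delta$ for every admissible objective and noise. Vector norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

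### 1.2 Summary of Results

Put
$$\kappa=\frac{LR^2}{\Delta}\ge2,\qquad \omega=\frac{\epsilon_f\sqrt{n\kappa}}{\Delta}.$$
Thus $\omega$ is the noise as a fraction of the critical level.

**Theorem 1.4.** *Under Assumptions 1.1 and 1.2, if $0<\omega\le c$, there is a method that succeeds with at most*
$$Cn\left(\sqrt\kappa\,\log\kappa+(\omega\kappa)^{2/3}\log^{4/3}\kappa\right)$$
*function evaluations.*

**Theorem 1.5.** *Let $C\le\kappa\le n$ and $\kappa^{-1/2}\le\omega\le1$. Every method that succeeds under Assumptions 1.1 and 1.3 needs a budget of at least $c\,n\omega^2\kappa/\log^4n$ function evaluations.*

Table 1 expresses these bounds through $\Lambda=\omega^2\sqrt\kappa$. Up to logarithms, the slowdown caused by repeatable noise is at most the cube root of the slowdown caused by adversarial noise.

**Table 1.** Evaluations for $C\le\kappa\le n$ and $\omega\le c$. Tildes hide logarithmic factors.

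| Noise | General level | Critical level |
|---|---|---|
| None [4, 15] | $\Theta(n\sqrt\kappa)$ | not applicable |
| Adversarial | $\tilde\Theta\big(n\sqrt\kappa\,(1+\Lambda)\big)$ | $\tilde\Theta(n\kappa)$ |
| Repeatable | $\tilde O\big(n\sqrt\kappa\,(1+\Lambda)^{1/3}\big)$ | $\tilde O(n\kappa^{2/3})$ |

## 2 Gradient Approximations and Sampling

Assumptions 1.1 and 1.2 hold throughout this section. After rescaling we take $L=\Delta=1$, so that $R=\sqrt\kappa$ and $\epsilon_f=\omega/\sqrt{n\kappa}$.

### 2.1 Gradient Estimation via Shifted Interpolation

Let $q_1,\dots,q_n$ be a uniformly random orthonormal basis, drawn afresh at every call, and define
$$I_h(x)=\sum_{i=1}^n\frac{f(x+hq_i)-f(x-hq_i)}{2h}\,q_i.$$
Write $I_h=I_h^\phi+I_h^\epsilon$ for the contributions of the objective and the noise. Let $\phi_h(x)$ be the average of $\phi$ over the ball of radius $h$ about $x$. Then
$$\mathbb EI_h^\phi(x)=\nabla\phi_h(x),\qquad \mathbb E\|I_h^\phi(x)-\nabla\phi_h(x)\|^2\le2h^2,\qquad \|I_h^\epsilon(x)\|\le\frac{\sqrt n\,\epsilon_f}{h}.\tag{2.1}$$

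The first relation is the divergence theorem [7], and the third is immediate. For the second we use concentration on the sphere, as in [14, 18]. The function
$$q\mapsto\frac{\phi(x+hq)-\phi(x-hq)}{2h}-\nabla\phi(x)^\top q$$
is odd, and its gradient has norm at most $h$ on the unit sphere. By the Poincaré inequality, its second moment is at most $h^2/(n-1)$. Summing over the basis gives $\mathbb E\|I_h^\phi-\nabla\phi\|^2\le2h^2$, which bounds the variance.

Our estimate is
$$g(x,u)=I_h(x+u),\qquad u\sim\mathcal N(0,\sigma^2I),\qquad h^2=\sqrt n\,\epsilon_f.$$
Put $\rho=\sigma\sqrt n$, $\beta=\epsilon_f/\sigma$ and $\Phi(x)=\mathbb E\phi_h(x+u)$. Both $\phi_h$ and $\Phi$ are convex with 1-Lipschitz gradients, and
$$\phi\le\Phi\le\phi+\tfrac12(h^2+\rho^2).\tag{2.2}$$

**Lemma 2.1.** *For fixed $x$, the error $\zeta=g(x,u)-\nabla\phi_h(x+u)$ satisfies $\mathbb E\|\zeta\|^2\le6h^2$ and $\|\mathbb E\zeta\|\le\beta$.*

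*Proof.* The first bound follows from (2.1). For the second, let $\bar\epsilon(x)=\mathbb E\epsilon(x+u)$. This function is smooth. For a unit vector $v$,
$$|v^\top\nabla\bar\epsilon(x)|=\sigma^{-2}\,|\mathbb E[\epsilon(x+u)\,v^\top u]|\le\epsilon_f/\sigma.$$
Average $I_h^\epsilon(x+u)$ first over $u$ and then over the basis. This shows that $\mathbb E\zeta$ is the mean of $\nabla\bar\epsilon$ over a ball. ∎

The bias is governed by the size of the shift, not the width of the stencil. This is the only place where repeatability is used.

### 2.2 The Sampling Error

Define
$$\xi(x,u)=\nabla\phi_h(x+u)-\nabla\Phi(x),\qquad D(x,p)=\Phi(x)-\Phi(p)-\nabla\Phi(p)^\top(x-p).$$
Applying co-coercivity to each function $\phi_h(\cdot+u)$ gives
$$\mathbb E\|\xi(x,u)-\xi(p,u)\|^2\le\mathbb E\|\nabla\phi_h(x+u)-\nabla\phi_h(p+u)\|^2\le2D(x,p).\tag{2.3}$$

Fix $p$. Let $\Sigma$ be the covariance of $\xi(p,u)$, and let $\bar\xi_m$ be the average of $m$ independent copies. With $W_2$ the quadratic Wasserstein distance,
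$$\mathbb E\|\bar\xi_m\|^2\le\frac{\rho^2}{m},\qquad W_2\big(\bar\xi_m,\mathcal N(0,\Sigma/m)\big)\le\frac\rho m;\tag{2.4}$$
see Appendix A.1. We first bound the sampling error from one side.

**Lemma 2.2.** *For every integer $k\ge1$,*
$$\mathbb E\sup_d\Big\{\bar\xi_k^\top d-D(p+d,p)-\frac{\|d\|^2}{2k}\Big\}\le\frac{\rho^2(1+\log k)}{2k}.$$

*Proof.* Convexity and smoothness at $p+u$ give, for all $w$,
$$\nabla\phi_h(p+u)^\top d\le F(w)+\tfrac12\|w-u\|^2,\qquad F(w):=\phi_h(p+d+w)-\phi_h(p+w).$$
The function $F$ is Lipschitz. The Bobkov–Götze inequality [2] states that, for such $F$,
$$\mathbb E\exp\Big(\sigma^{-2}\inf_w\big\{F(w)+\tfrac12\|w-u\|^2\big\}\Big)\le\exp\big(\sigma^{-2}\,\mathbb EF(u)\big).$$
Hence $\mathbb E\exp\big(\sigma^{-2}[\xi(p,u)^\top d-D(p+d,p)]\big)\le1$ for every $d$.

Let $\gamma=\mathcal N(0,\sigma^2I)$. By independence, the variable
$$Z=\int\exp\big(k\sigma^{-2}[\bar\xi_k^\top d'-D(p+d',p)]\big)\,\gamma(\mathrm dd')$$
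has $\mathbb EZ\le1$. We now use the change of measure familiar from PAC-Bayes bounds. The law $\mathcal N(d,\sigma^2I/k)$ has relative entropy at most $\|d\|^2/(2\sigma^2)+\frac n2\log k$ with respect to $\gamma$. Under this law, $D(p+d',p)$ has mean at most $D(p+d,p)+\rho^2/(2k)$. The Gibbs variational inequality therefore gives, for all $d$ simultaneously,
$$\bar\xi_k^\top d-D(p+d,p)\le\frac{\|d\|^2+\rho^2(1+\log k)}{2k}+\frac{\sigma^2}{k}\log Z.$$
Finally, $\mathbb E\log Z\le0$. ∎

An optimization method moves against its gradient estimate, so we need the opposite sign. The Gaussian approximation in (2.4) supplies it.

**Theorem 2.3.** *Let $\mathcal E(x)=D(x,p)+\frac\lambda2\|x-p\|^2$, and let $m\ge32/\lambda$ be a multiple of 16. Then*
$$\Xi:=\sup_x\big\{-\bar\xi_m^\top(x-p)-\tfrac14\mathcal E(x)\big\}\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le\frac{2\rho^2(3+\log m)}{m}.$$

*Proof.* Let $k=m/16$. By (2.4), the laws of $-4\bar\xi_m$ and $\bar\xi_k$ lie within $\rho/(4k)$ and $\rho/k$, respectively, of the same law $\mathcal N(0,\Sigma/k)$. We can therefore couple them so that $e=-4\bar\xi_m-\bar\xi_k$ has $\mathbb E\|e\|^2\le2\rho^2/k^2$.

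Since $e^\top d\le\|e\|^2/\lambda+\frac\lambda4\|d\|^2$ and $\frac\lambda4\ge\frac1{2k}$,
$$4\Xi\le\frac{\|e\|^2}\lambda+\sup_d\Big\{\bar\xi_k^\top d-D(p+d,p)-\frac{\|d\|^2}{2k}\Big\}.$$
Take expectations, and use Lemma 2.2 and $\lambda k\ge2$. ∎

When $m$ is of order $1/\lambda$, the variance of $\bar\xi_m$ alone gives only $\mathbb E\Xi=O(\rho^2)$. Theorem 2.3 gains a factor of almost $m$, with no assumption on third derivatives.

### 2.3 Gradient Estimation via Variance Reduction

For $0<\lambda\le1$, the Moreau envelope
$$\Psi(y)=\min_x\big\{\Phi(x)+\tfrac\lambda2\|x-y\|^2\big\}$$
is convex and has a $\lambda$-Lipschitz gradient. We estimate $\nabla\Psi(y)$ as follows. Let $m=16\lceil C_0/\lambda\rceil$. The absolute constants $C_0\ge2$ and $\eta\le1$ are fixed in the proof below.

**Procedure $\mathsf P(y)$.** Start with the anchor $a=y$ and perform $J$ rounds of these steps.

1. Compute $\bar g=\frac1m\sum_{i=1}^mg(a,u_i')$ with fresh shifts $u_i'$.
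2. Set $x_0=a$. For $t=0,\dots,m-1$, draw a fresh shift $u_t$ and set
$$G_t=g(x_t,u_t)-g(a,u_t)+\bar g,\qquad x_{t+1}=x_t-\eta\big(G_t+\lambda(x_t-y)\big).$$
3. Take $a^+=\frac1m\sum_{t<m}x_t$ as the next anchor.

Return $a^+$ and $G=\frac1m\sum_{t<m}G_t$ from the last round. The procedure uses $6nmJ$ evaluations.

**Theorem 2.4.** *Let $\|y\|\le R$ and $h^2+\rho^2\le2$. With*
$$\delta=C\Big(\lambda\rho^2\log\frac2\lambda+h^2+\frac{\beta^2}\lambda+2^{-J}\kappa\Big),$$
*the output satisfies $\mathbb E\Phi(a^+)\le\Psi(y)+\delta$. Moreover, for all $z$,*
$$\mathbb E\|G-\nabla\Psi(y)\|^2\le\lambda\delta,\qquad\Psi(z)\ge\Psi(y)+(\mathbb EG)^\top(z-y)-\delta-3\beta\|z-y\|.\tag{2.5}$$

*Proof.* Let $p$ minimize $P(x)=\Phi(x)+\frac\lambda2\|x-y\|^2$. Then $\nabla\Psi(y)=\nabla\Phi(p)=\lambda(y-p)$ and $P(x)-P(p)=\mathcal E(x)$.

Consider one round and condition on its anchor. Write $\bar g=\nabla\Phi(a)+\bar\xi+e$, where $\bar\xi=\frac1m\sum_i\xi(p,u_i')$. The remainder $e$ is an average of $m$ independent copies of $\xi(a,u)-\xi(p,u)+\zeta$. Lemma 2.1 and (2.3) give
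$$\|\mathbb Ee\|\le\beta,\qquad\mathbb E\|e\|^2\le\beta^2+\frac{4\mathcal E(a)+12h^2}{m}.$$

The step direction $v_t=G_t+\lambda(x_t-y)$ equals
$$[\nabla\phi_h(x_t+u_t)-\nabla\phi_h(p+u_t)]+\lambda(x_t-p)-[\xi(a,u_t)-\xi(p,u_t)]+\bar\xi+e+\zeta_t-\zeta_t',$$
where $\zeta_t,\zeta_t'$ are the errors of the two calls in step 2. Consequently,
$$\mathbb E\|v_t\|^2\le C\big(\mathbb E\mathcal E(x_t)+\mathcal E(a)+\rho^2/m+h^2+\beta^2\big).$$

Given the past, $v_t$ has mean $\nabla P(x_t)+\bar\xi+e+b_t$ with $\|b_t\|\le2\beta$. For every $x$,
$$\begin{aligned}
\nabla P(x)^\top(x-p)&\ge\mathcal E(x)+D(p,x),\\
\bar\xi^\top(x-p)&\ge-\tfrac14\mathcal E(x)-\Xi,\\
(e+b_t)^\top(x-p)&\ge-\tfrac14\mathcal E(x)-\tfrac2\lambda\|e+b_t\|^2.
\end{aligned}$$
These inequalities hold pathwise, so they apply at $x_t$ although $x_t$ depends on $\bar g$.

Expand $\|x_{t+1}-p\|^2$, sum over $t$, and apply Theorem 2.3. With $\delta_0=\lambda\rho^2\log(2/\lambda)+h^2+\beta^2/\lambda$, we obtain
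$$\frac{\mathbb E\|x_m-p\|^2}{2\eta m}+\frac1m\sum_{t<m}\mathbb E\big[(\tfrac12-C\eta)\mathcal E(x_t)+D(p,x_t)\big]\le\Big(\frac1{\eta m\lambda}+\frac C{m\lambda}+C\eta\Big)\mathcal E(a)+C\delta_0.\tag{2.6}$$
Here $C$ does not depend on $\eta$ or $C_0$. Choose $\eta$ so that $C\eta\le1/16$. Then choose $C_0$ so that the coefficient of $\mathcal E(a)$ is at most $1/8$. By convexity,
$$\mathbb E\mathcal E(a^+)\le\tfrac12\mathcal E(a)+C\delta_0.$$

Initially $\mathcal E(y)\le\Phi(y)-\inf\Phi\le3\kappa$, by (2.2). Put $\delta_1=\delta_0+2^{-J}\kappa$. In the last round, $\mathcal E(a)$, $\mathcal E(a^+)$ and the left side of (2.6) all have expectation at most $C\delta_1$. This proves the bound on $\mathbb E\Phi(a^+)$.

Summing the updates gives
$$G-\nabla\Psi(y)=\lambda(p-a^+)+\frac{a-x_m}{\eta m}.$$
Hence $\mathbb E\|G-\nabla\Psi(y)\|^2\le C\lambda\delta_1$.

For the last claim, let $s=\frac1m\sum_t\mathbb E\nabla\Phi(x_t)$ in the last round, so that $\|\mathbb EG-s\|\le3\beta$. Convexity gives, for all $w$,
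$$\Phi(w)\ge\Phi(p)+\nabla\Phi(x_t)^\top(w-p)-D(p,x_t).$$
Averaging yields $\Phi(w)\ge\Phi(p)+s^\top(w-p)-C\delta_1$. Add $\frac\lambda2\|w-z\|^2$ and minimize over $w$ to get
$$\Psi(z)\ge\Psi(y)+s^\top(z-y)-\frac{\|s-\nabla\Psi(y)\|^2}{2\lambda}-C\delta_1.$$
Since $\|s-\nabla\Psi(y)\|^2\le C\lambda\delta_1$, this proves (2.5). ∎

## 3 Bounds on the Number of Function Evaluations

### 3.1 Upper Bound for Repeatable Noise

We use the accelerated scheme of [10]. Let $B$ be the ball of radius $R$ about the origin. Set $x_0=z_0=0$ and $\tau_k=2/(k+1)$. For $k=1,\dots,T$, put
$$y_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1},\qquad z_k=\operatorname{proj}_B\Big(z_{k-1}-\frac{G_k}{2\lambda\tau_k}\Big),\qquad x_k=(1-\tau_k)x_{k-1}+\tau_kz_k.$$

**Lemma 3.1.** *Let $\Psi$ be any convex function with a $\lambda$-Lipschitz gradient. Suppose that each $G_k$ satisfies (2.5) at $y_k$, conditionally on the past. Then*
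$$\mathbb E\Psi(x_T)-\min_B\Psi\le\frac{4\lambda R^2}{T^2}+\frac32T\delta+12\beta R.$$

*Proof.* Let $x^\circ$ minimize $\Psi$ on $B$. Put $e_k=\mathbb E\Psi(x_k)-\Psi(x^\circ)\ge0$ and $d_k=\mathbb E\|z_k-x^\circ\|^2$. Smoothness and Young's inequality give
$$\Psi(x_k)\le\Psi(y_k)+\tau_kG_k^\top(z_k-z_{k-1})+\lambda\tau_k^2\|z_k-z_{k-1}\|^2+\frac{\|G_k-\nabla\Psi(y_k)\|^2}{2\lambda}.$$
The point $z_k$ minimizes the sum of the two middle terms over $B$. That sum is therefore at most
$$\tau_kG_k^\top(x^\circ-z_{k-1})+\lambda\tau_k^2\big(\|z_{k-1}-x^\circ\|^2-\|z_k-x^\circ\|^2\big).$$
Apply (2.5) with $z=(1-\tau_k)x_{k-1}+\tau_kx^\circ$, for which $z-y_k=\tau_k(x^\circ-z_{k-1})$. This gives
$$e_k\le(1-\tau_k)e_{k-1}+\lambda\tau_k^2(d_{k-1}-d_k)+\tfrac32\delta+6\tau_k\beta R.$$
Divide by $\tau_k^2$ and sum, using $\tau_1=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$. ∎

*Proof of Theorem 1.4.* Let $M$ be a large absolute constant and assume $\omega\le M^{-2}$. Choose
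$$\rho=M\omega,\qquad\lambda=\min\big\{1,(M\rho^2\sqrt\kappa\log\kappa)^{-2/3}\big\},\qquad T=\lceil6\sqrt{\lambda\kappa}\,\rceil,\qquad J=\lceil\log_2(M\kappa^{3/2})\rceil.$$
Then $\beta=1/(M\sqrt\kappa)$, $h^2=\omega/\sqrt\kappa$ and $\lambda\ge\kappa^{-2/3}$. In particular, $T\le7\sqrt{\lambda\kappa}$. Each of the four terms in $T\delta$ is at most $C/M$. So are $\beta R$ and $h^2+\rho^2$.

Obtain $G_k$ from $\mathsf P(y_k)$, and let $\hat x$ be the point returned by $\mathsf P(x_T)$. We have $\min_B\Psi\le\Phi(x^*)$. Theorem 2.4, Lemma 3.1 and (2.2) now give
$$\mathbb E\phi(\hat x)-\phi(x^*)\le\tfrac19+C/M\le1.$$
The number of evaluations is $6nmJ(T+1)=O\big(n\sqrt{\kappa/\lambda}\,\log\kappa\big)$, which is the stated bound. ∎

**Remark 3.2.** The relations (2.1) also hold for adversarial noise. Take $h=M\omega$, use no shift, and let $G_k$ be the average of $\lceil Mh^2\sqrt\kappa\,\rceil$ copies of $I_h(y_k)$. Lemma 3.1 with $\Psi=\phi_h$ and $\lambda=1$ shows that $O(n\sqrt\kappa+n\omega^2\kappa)$ evaluations suffice. This is the adversarial upper bound in Table 1.

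### 3.2 Lower Bound for Adversarial Noise

The hard objective has a weak slope along a hidden flat subspace, and a random ripple across it. The adversary erases the slope at short distances. At longer distances the ripple masks it, by the following lemma. Notation in this subsection is independent of Section 2.

**Lemma 3.3.** *Let $p_1,\dots,p_N$ be probability densities on a common space, and let $F$ be a bounded measurable map into $\mathbb R^n$. Let $K_{tt'}=(\int\sqrt{p_tp_{t'}})^2$, and let $\Pi$ have rows $\int F^\top p_t$. Then there are matrices $\Theta,U$ with*
$$K=\Theta\Theta^\top,\qquad\Pi=\Theta U,\qquad\|U\|_F^2\le N\sup\|F\|^2.$$

*Proof.* Let $E\subset L^2$ be the span of the functions $\sqrt{p_t}$, and fix an orthonormal basis $(e_i)$ of $E$. Let row $t$ of $\Theta$ list the entries of $\sqrt{p_t}\otimes\sqrt{p_t}$ in this basis. Let column $k$ of $U$ list the entries $\int F_ke_ie_j$. The two identities follow by expansion. Bessel's inequality gives $\|U\|_F^2\le\sum_i\int\|F\|^2e_i^2$, and $\dim E\le N$. ∎

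**Proposition 3.4.** *There is an absolute constant $L_0\ge1$ with the following property. Let $n\ge C$, $16\le R^2\le n$ and $n^{-2}\le\epsilon_f\le1/(R\sqrt n)$. Then no method with*
$$N\le c\,n^2R^4\epsilon_f^2/\log^4n\tag{3.1}$$
*evaluations succeeds under adversarial noise for $L=L_0$ and $\Delta=1/200$.*

Theorem 1.5 follows by rescaling $(L,\Delta)$ to $(L_0,1/200)$. Then $R^2=\kappa/(200L_0)$ and $\epsilon_f=\omega/(200\sqrt{n\kappa})$. The hypotheses hold, and $n^2R^4\epsilon_f^2$ is a constant multiple of $n\omega^2\kappa$.

*Proof.* Note that $N\le cn^2/\log^4n$. For small absolute constants $c_0,c_1$, set
$$d=\lfloor n/4\rfloor,\quad\ell=\lceil20\log_2n\rceil,\quad\mu=R^{-2},\quad s=\frac1{4R\sqrt n},\quad\nu=\frac{c_0\epsilon_f}{\sqrt\ell},$$
$$r_j=\frac{2^j\nu}s,\qquad a_j=\frac{c_1r_0^{1/2}r_j^{3/2}}{\ell^{3/2}\sqrt n}\qquad(0\le j\le j^*).$$
Here $j^*$ is defined by $R\le r_{j^*}<2R$. We have $1\le R/r_0\le n^2$, so $j^*=O(\log n)$.

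**Step 1: the objective.** Fix a smooth function $\varphi\ge0$ supported in $(-1,1)$ with $\int\varphi^2=1$. An *$r$-sketch* of $w\in\mathbb R^d$ is a random pair $(H,Hw+rZ)$. Here $H$ is a standard Gaussian $\ell\times d$ matrix, and $Z$ is an independent vector with independent coordinates of density $\varphi^2$.

Let $p_w$ be the joint density of a 1-sketch and an independent 2-sketch of $w$. The quantity $\mathcal K(w-w')=(\int\sqrt{p_wp_{w'}})^2$ depends only on $w-w'$. Take independent centered Gaussian fields $\psi_j$ with covariance $\mathcal K$, and put
$$\psi(w)=\sum_{j=0}^{j^*}a_j\psi_j(w/r_j).$$
Appendix A.2 shows that $\psi$ is smooth and that
$$\Upsilon:=\sup_{\|w\|\le12R}\|\nabla^2\psi(w)\|+\frac{\|\nabla\psi(0)\|}R+\frac{|\psi(0)|}{R^2}\qquad\text{satisfies}\qquad\mathbb E\Upsilon^2\le Cc_1^2.\tag{3.2}$$

Independently, draw $b\sim\mathcal N(0,s^2I_n)$ and a $d\times n$ matrix $A$ with independent $\mathcal N(0,1/d)$ entries. Condition $A$ on having all singular values in $[\frac12,4]$, an event of probability at least $1/2$ [19].

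Let $\chi(x)=\chi_0(\|x\|/R)$, where $\chi_0$ is a fixed smooth cutoff with values in $[0,1]$, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Define
$$\phi(x)=\chi(x)\big\{\tfrac12\|Ax\|^2+\psi(Ax)-b^\top x\big\}+\tfrac\mu2\|x\|^2+C_1(\|x\|-R)_+^2.$$

Call the instance *good* if $\Upsilon\le1/200$ and $\|b\|\le1/(2R)$. For small $c_1$, this has probability at least $0.99$.

For a good instance, the expression in braces is convex on $\|x\|\le3R$. Its value, gradient and Hessian there are $O(R^2)$, $O(R)$ and $O(1)$. Its product with $\chi$ thus has bounded Hessian, and can be nonconvex only where $\|x\|\ge2R$. In that region, $(\|x\|-R)_+^2$ has Hessian at least $I$. For a suitable constant $C_1$, the function $\phi$ is therefore $\mu$-strongly convex with an $L_0$-Lipschitz gradient.

Let $Q$ be the orthogonal projection onto $\ker A$. On $\|x\|\le R$, the objective splits over $\ker A$ and its orthogonal complement. The first part is stationary at $Qb/\mu$, which has norm at most $R/2$. The second is $\frac18$-strongly convex, and its gradient at the origin has norm at most $R/50+1/(2R)<R/16$. It therefore has a stationary point of norm below $R/2$. Hence $\|x^*\|\le R$, $Qx^*=Qb/\mu$, and for all $x$,
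$$\phi(x)-\phi(x^*)\ge\frac1{2\mu}\|\mu Qx-Qb\|^2.\tag{3.3}$$

**Step 2: the oracle.** Fix the method's random choices; the oracle will not use them. Values outside the ball of radius $3R$ are known in advance. We may therefore assume that the method makes exactly $N$ queries $x_t$, all inside that ball. Put $w_t=Ax_t$.

The oracle maintains a subspace $S$, initially $\{0\}$. At time $t$, as long as some $i<t$ has
$$\operatorname{dist}(x_t-x_i,S)>4\|w_t-w_i\|,$$
it adjoins $x_t-x_i$ to $S$ for the least such $i$. Let $S_t$ be the result, and let $P_t$ project onto $S_t^\perp$. Then
$$\|P_t(x_i-x_{i'})\|\le4\|w_i-w_{i'}\|\qquad(i,i'\le t).\tag{3.4}$$

*Decode* an $r$-sketch $(H,z)$ as $x_i$, where $i$ is the least index with $\|Hw_i-z\|_\infty\le r$. If there is no such index, decode it as 0.

A sketch of $w_t$ always decodes to an index $i\le t$. If $\|w_i-w_t\|>4r$, it decodes to index $i$ with probability at most
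$$\mathbb P\big(\|H(w_i-w_t)\|_\infty\le2r\big)\le2^{-\ell}.$$
By (3.4), the decoded point $X$ therefore satisfies
$$\mathbb P\big(\|P_t(X-x_t)\|>16r\big)\le N2^{-\ell}\le n^{-18}.\tag{3.5}$$

Let $\pi_t^j$ be the mean decoded point for an $r_j$-sketch of $w_t$, and write $\pi_t=\pi_t^0$. It depends only on $A,x_1,\dots,x_t$. By (3.5), $\|P_t(x_t-\pi_t)\|\le17r_0$.

With independent standard normal variables $\gamma_t$, define
$$o_t=\psi(w_t)-b^\top\pi_t+\nu\gamma_t.$$
Let $\hat b_t$ be the conditional mean of $b$ given $A$, $o_1,\dots,o_{t-1}$ and $(I-P_t)b$. The oracle returns
$$\phi(x_t)+\chi(x_t)\big[(b-\hat b_t)^\top(x_t-\pi_t)+\nu\gamma_t\big].\tag{3.6}$$
This answer is a known function of $x_t$ and
$$y_t:=\tfrac12\|w_t\|^2+o_t-\hat b_t^\top(x_t-\pi_t).$$

Given $A$, the quantities $o_t$ and $(I-P_t)b$ are linear observations of jointly Gaussian variables. Each is chosen as a function of the earlier ones. By induction, all posterior laws are Gaussian and are given by the formulas for a fixed design.

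In particular, the posterior covariance of $b$ at time $t$ is at most $s^2P_t$. The bracket in (3.6) is thus conditionally centered Gaussian, with variance at most $290\nu^2$. For small $c_0$, all $N$ errors are at most $\epsilon_f$ in size with probability at least $0.99$. Clipping the errors gives an admissible oracle that agrees with (3.6) on this event. We analyze the unclipped oracle.

**Step 3: the subspace stays small.** By (3.2), $\mathbb Ey_t^2\le CR^4$. Each $y_t$ contains the fresh term $\nu\gamma_t$. The Gaussian maximum entropy bound therefore gives, for the mutual information,
$$I(A;y_1,\dots,y_N)\le\tfrac N2\log(CR^4/\nu^2)\le CN\log n.$$

Let $k=\lceil n/8\rceil$. If $\dim S_N\ge k$, there are differences $v_1,\dots,v_k$ of query points with
$$\|Av_i\|<\tfrac14\operatorname{dist}\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big)\qquad(i\le k).$$

Consider fixed vectors $v_i$ and an unconditioned Gaussian matrix $A$. Given $Av_1,\dots,Av_{i-1}$, the $i$-th inequality has probability at most $\mathbb P(\chi^2_d\le d/16)\le2^{-d}$. Here we use Anderson's inequality: translating a centered ball cannot increase its measure under a centered Gaussian law.

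If the queries were independent of $A$, the event would thus have probability at most $2N^{2k}2^{-dk}\le e^{-cn^2}$. The data processing inequality for relative entropy gives
$$\mathbb P(\dim S_N\ge n/8)\le\frac{CN\log n+\log2}{cn^2}\le0.01.$$

**Step 4: the slope stays hidden.** Condition on $A$, all the $o_t$, and $(I-P_N)b$. Let $\Pi$ have rows $(P_N\pi_t)^\top$, and put
$$K_j=\big(\mathcal K((w_t-w_{t'})/r_j)\big)_{t,t'},\qquad K=\nu^2I+\sum_ja_j^2K_j.$$
The posterior covariance of $b$ is
$$V=P_N\big(s^{-2}I+\Pi^\top K^{-1}\Pi\big)^{-1}P_N\succeq s^2P_N-s^4\,\Pi^\top K^{-1}\Pi.\tag{3.7}$$

To bound the last term, write
$$\pi_t=\sum_{j<j^*}(\pi_t^j-\pi_t^{j+1})+\pi_t^{j^*}.$$
Given an $r_j$-sketch and an independent $2r_j$-sketch, let $X,X'$ be their decoded points. For $j<j^*$, define $F_j=P_N(X-X')$ if this vector has norm at most $48r_j$, and $F_j=0$ otherwise. Define $F_{j^*}=P_NX$, whose norm is at most $3R\le48r_{j^*}$.

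Let row $t$ of $\Pi_j$ be the mean of $F_j^\top$ when $w_t$ is sketched. By (3.5), truncation changes each row by at most $12Rn^{-18}$. Therefore $\Pi=\Pi_*+\sum_j\Pi_j$ with $\|\Pi_*\|_F\le\nu$.

Lemma 3.3 gives $K_j=\Theta_j\Theta_j^\top$ and $\Pi_j=\Theta_jU_j$, with $\|U_j\|_F^2\le N(48r_j)^2$. Let $\Theta=[\nu I,a_0\Theta_0,a_1\Theta_1,\dots]$, and let $U$ stack the blocks $\Pi_*/\nu$ and $U_j/a_j$. Then $K=\Theta\Theta^\top$ and $\Pi=\Theta U$. Since $\Theta^\top K^{-1}\Theta$ is an orthogonal projection,
$$\operatorname{tr}(\Pi^\top K^{-1}\Pi)\le\|U\|_F^2\le1+\sum_j\frac{N(48r_j)^2}{a_j^2}\le\frac{CNn\ell^3}{r_0^2}.$$
If the constant in (3.1) is small enough, this yields
$$s^2\operatorname{tr}(\Pi^\top K^{-1}\Pi)\le\frac{CN\ell^4}{nR^4\epsilon_f^2}\le\frac n8.$$

When $\dim S_N<n/8$, (3.7) now gives
$$\operatorname{tr}(QVQ)\ge s^2(n-d-n/8-n/8)\ge s^2n/2.$$
Also $QVQ\preceq s^2I$, and the output $\hat x$ is determined by the conditioning variables. By Anderson's and Chebyshev's inequalities, $\|\mu Q\hat x-Qb\|^2\ge s^2n/4$ with conditional probability at least $1-32/n$.

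Combine the four steps. With probability at least $0.9$, the instance is good, no error is clipped, and (3.3) gives $\phi(\hat x)-\phi(x^*)\ge1/128$. This remains true after averaging over the method's random choices. Hence some good instance has expected error above $1/200$ under the clipped oracle. ∎

## 4 Final Remarks

The size of the noise does not determine the cost of derivative-free optimization. For example, take $\kappa=n$ and $\epsilon_f=c\Delta/n$. Repeatable errors allow $\tilde O(n^{5/3})$ evaluations, while errors with memory force $\tilde\Omega(n^2)$. The gain comes from combining the two families compared in [1]: interpolation supplies the accuracy, and Gaussian sampling of the center removes the bias.

We have not proved that the exponent $2/3$ is optimal. For repeatable noise at the critical level, the best lower bound we know is the noiseless bound $\Omega(n\sqrt\kappa)$ of [4]. Closing this gap remains open. The constants have not been optimized, and we report no numerical experiments.

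## A Derivations

### A.1 Derivation of (2.4)

We follow the coupling of [6]. Write $u=\sigma B_1$ for a standard Brownian motion $B$. Itô's formula, applied to the martingale $\mathbb E[\nabla\phi_h(p+\sigma B_1)\mid B_t]$, gives
$$\xi(p,u)=\int_0^1\Gamma_t\,\mathrm dB_t.$$
Here $\Gamma_t$ is $\sigma$ times the Hessian of a Gaussian smoothing of $\phi_h$, so $0\preceq\Gamma_t\preceq\sigma I$. Hence $\mathbb E\|\xi\|^2\le\rho^2$, which proves the first bound.

For $m$ independent copies, put $A_t=\frac1m\sum_i\Gamma_{i,t}^2$ and $\bar A_t=\mathbb EA_t$. On an enlarged probability space, $\sqrt m\,\bar\xi_m=\int_0^1A_t^{1/2}\,\mathrm d\tilde B_t$ for a Brownian motion $\tilde B$. The vector $\int_0^1\bar A_t^{1/2}\,\mathrm d\tilde B_t$ has law $\mathcal N(0,\Sigma)$.

Fix $t$ and work on the range of $\bar A_t$, which almost surely contains the range of $A_t$. Let $X=A_t^{1/2}-\bar A_t^{1/2}$. Then $A_t-\bar A_t=A_t^{1/2}X+X\bar A_t^{1/2}$, so
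$$\operatorname{tr}\big(X(A_t-\bar A_t)\bar A_t^{-1/2}\big)=\operatorname{tr}\big(XA_t^{1/2}X\bar A_t^{-1/2}\big)+\|X\|_F^2\ge\|X\|_F^2.$$
By Cauchy–Schwarz, independence, and $\Gamma_t^4\preceq\sigma^2\Gamma_t^2$,
$$\mathbb E\|X\|_F^2\le\mathbb E\operatorname{tr}\big((A_t-\bar A_t)^2\bar A_t^{-1}\big)\le\frac1m\operatorname{tr}\big(\mathbb E[\Gamma_t^4]\,\bar A_t^{-1}\big)\le\frac{\rho^2}m.$$
Itô's isometry gives $W_2^2\big(\sqrt m\,\bar\xi_m,\mathcal N(0,\Sigma)\big)\le\rho^2/m$. Rescaling proves the second bound.

### A.2 Derivation of (3.2)

Let $\alpha(t)=\int\varphi(z)\varphi(z+t)\,\mathrm dz$ and $\mathcal M(w)=\mathbb E\prod_{i\le\ell}\alpha((Hw)_i)$. From the definition of a sketch,
$$\mathcal K(w)=\mathcal M(w)^2\,\mathcal M(w/2)^2.$$

By Plancherel's theorem, $\alpha$ is the characteristic function of a law with all moments finite. Let $\theta\in\mathbb R^\ell$ have independent coordinates with this law. Then $\mathcal M$ is the characteristic function of $H^\top\theta$. Thus $\mathcal K$ is the characteristic function of a vector $\Omega$ that is a sum of four independent copies of $H^\top\theta$, with weights $1,1,\frac12,\frac12$.

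For a unit vector $v$, the variable $v^\top H^\top\theta$ is distributed as $\|\theta\|$ times an independent standard normal. Hence $\mathbb E|v^\top\Omega|^q\le C_q\ell^{q/2}$ for all $q\ge1$. It follows that $\psi_j$ has a smooth version, with $\mathbb E\psi_j(0)^2=1$ and $\mathbb E\|\nabla\psi_j(0)\|^2\le Cn\ell$.

Let $X_{w,v}=v^\top\nabla^2\psi_j(w)v$ for unit vectors $v$. The spectral representation and Hölder's inequality give
$$\mathbb EX_{w,v}^2\le C\ell^2,\qquad\mathbb E(X_{w,v}-X_{w',v'})^2\le C\ell^3\big(\|w-w'\|+\|v-v'\|\big)^2.$$
Dudley's entropy bound and Gaussian concentration [19] therefore yield
$$\Big(\mathbb E\sup_{\|w\|\le n^3}\|\nabla^2\psi_j(w)\|^2\Big)^{1/2}\le C\int_0^{C\ell}\sqrt{n\log(Cn^3\ell^{3/2}/t)}\,\mathrm dt\le C\ell^{3/2}\sqrt n.$$
Since $12R/r_j\le n^3$ and $r_j<2R$, summing over the scales gives
$$(\mathbb E\Upsilon^2)^{1/2}\le C\ell^{3/2}\sqrt n\sum_j\frac{a_j}{r_j^2}=Cc_1\sum_j2^{-j/2}\le Cc_1.$$
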